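\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\rnd}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Number of States Needed for Distributed Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much memory agents need in order to carry out distributed averaging over an arbitrary time-varying network. For values in $[0,1]^d$, accuracy $\eps$ with probability $1-\delta$ takes $\Theta_d\big((\eps^{-2}\log(1/\delta))^d\big)$ states per agent. In mean square, the cost is $(2+o(1))\log_2(1/\eps)$ bits per coordinate, uniformly in $d$. This is twice the number of bits needed to write down the answer. The lower bounds hold for all protocols, including those that use a clock, shared randomness and advance knowledge of the network. The upper bounds come from a multi-level form of the random adaptation dynamics of Parasnis, Verma, Franceschetti and Touri. We find the exact worst-case law of this dynamics: it is that of a sum of independent Bernoulli variables whose parameters are given by the absolute probability sequence. Finally, we extend the results to the controlled Friedkin-Johnsen model and to randomized approximate counting.
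\end{abstract}

\section{INTRODUCTION}

Many algorithms for optimization, estimation and coordination over networks ask each agent to replace its value repeatedly by a weighted mean of its neighbors' values. They are usually analyzed as if agents could store and transmit real numbers. When only finitely many states are available, every update makes an error. In a large or slowly mixing network, the number of updates before consensus can be arbitrarily large. Error bounds for quantized averaging therefore typically involve the size and connectivity of the network, or rely on exchanges that conserve the sum of the values.

The random adaptation dynamics of Parasnis, Verma, Franceschetti and Touri~\cite{PVFT} suggests that these restrictions can be avoided. There, each agent copies the state of a random neighbor. For every ergodic chain of stochastic matrices the agents agree in finite time, and the winning state is distributed according to Kolmogorov's absolute probability sequence. For binary data, two states per agent thus yield an unbiased sample of the consensus value on every such network. A single sample is inaccurate, however, and running $N$ independent copies costs $2^N$ states. This leads to the question studied here: \emph{how many states per agent are needed to reach a prescribed accuracy on every time-varying network?} Our results are the following.

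\begin{enumerate}[leftmargin=*]
\item \textbf{\textit{The State Complexity of Averaging:}} For each dimension $d$, the number of states needed for accuracy $\eps$ and confidence $1-\delta$ is of order $(\eps^{-2}\log(1/\delta))^d$ (Theorem~\ref{thm:main}(i)). This fixes the number of bits up to an additive constant. The main work is the lower bound, which puts no restriction on how states are encoded or updated.

\item \textbf{\textit{A Bound Uniform in the Dimension:}} A root mean square error of $\eps$ per coordinate takes $2\log_2(1/\eps)-O(\log\log(1/\eps))$ bits per coordinate, with an absolute implied constant (Theorem~\ref{thm:main}(ii)). No form of vector quantization or sketching removes the factor $2$.

\item \textbf{\textit{The Worst-Case Law of Multi-Level Adaptation:}} With $N+1$ levels, the error accumulated over any number of agents and steps is at most that of $N$ independent samples, in the sense of convex order. We find the exact extremal law (Theorem~\ref{thm:law}), and we show that finite agreement remains equivalent to ergodicity (Theorem~\ref{thm:agree}).

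\item \textbf{\textit{Variants:}} The same bounds hold for the Friedkin-Johnsen model with time-varying controls and for counting the ones in a stream of bits (Section~\ref{sec:variants}).
\end{enumerate}

\textit{Related works:} The multi-level rule that we use is the probabilistic quantizer of Aysal, Coates and Rabbat~\cite{ACR}, who proved that it gives unbiased almost sure consensus on a fixed network. See~\cite{CFFZ} for gossip and~\cite{KM} for decreasing link weights. For time-varying doubly stochastic weights, Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis~\cite{NOOT} round down to multiples of $1/N$ and obtain an error $O(n^2B\log(nN)/(q_{\min}N))$. Here $n$ is the number of agents, $B$ is a connectivity period and $q_{\min}$ is the least positive weight. Kashyap, Ba\c{s}ar and Srikant~\cite{KBS} reach the average up to one quantization step, using repeated pairwise exchanges that conserve the sum. Our upper bound assumes no connectivity, balance or lower bound on the weights. The idea of bounding the error without using a convergence rate appears, for random weights, in~\cite{FH}.

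The closest lower bounds concern a single machine. Leighton and Rivest~\cite{LR} showed that a \emph{time-invariant} $m$-state automaton estimating the bias of a coin has limiting mean square error $\Omega(1/m)$, which matches a construction of Samaniego~\cite{Sam}. Their proof uses the stationary distribution of the automaton, so it does not apply when a clock is available. Randomized streaming bounds such as~\cite{BGW,NY} determine the number of bits up to a constant factor, and hence do not determine the exponent of the number of states. Wang~\cite{Wang} proved tight bounds on the number of states of \emph{deterministic} counters with a clock. From that work we take the idea of a potential indexed by hypothetical partial sums, in which each state can protect only a few indices. As noted there, the interval labels behind that potential do not work for randomized machines. We replace them by moments of the future error, and we use a sliding paraboloid argument of the kind familiar from Alexandrov-Bakelman-Pucci estimates~\cite{Savin}.

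\textit{Notation:} We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector and $e_j$ for the $j$th basis vector. The Euclidean norm is $\|\cdot\|$, and $\log$ is the natural logarithm. A \emph{chain} is a deterministic sequence $\{Q(t)\}_{t\ge0}$ of $n\times n$ row-stochastic matrices with entries $q_{ij}(t)$. We put $Q(t:t_0)=Q(t-1)\cdots Q(t_0)$. The chain is \emph{ergodic} if, for every $t_0$, $Q(t:t_0)$ converges to a matrix $\one\psi(t_0)^\top$. In that case $\{\psi(t)\}$ is its absolute probability sequence.

\section{FINITE-STATE AVERAGING DYNAMICS}

Given a chain and initial values $z_i(0)\in[0,1]^d$, the exact averaging dynamics is
\begin{equation}\label{eq:avg}
z_i(t+1)=\sum_{j=1}^n q_{ij}(t)z_j(t).
\end{equation}
An \emph{$m$-state protocol} for the chain gives agent $i$ a state $s_i(t)\in[m]$ and an estimate $x_i(t)\in[0,1]^d$ through measurable maps
\begin{equation}\label{eq:protocol}
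\begin{aligned}
s_i(0)&=\mathsf I_i\big(z_i(0),\omega\big),\\
s_i(t+1)&=\mathsf F_{i,t}\big(s_i(t),(s_j(t))_{j:\,q_{ij}(t)>0},\omega\big),\\
x_i(t)&=\mathsf D_{i,t}\big(s_i(t),\omega\big).
\end{aligned}
\end{equation}
Here $\omega$ is a random seed whose law does not depend on the initial values. The maps may depend on the entire chain. The agents are not charged for their identities, the clock, the seed or their computations.

Our upper bounds use one simple protocol. For $y\in\R$, let $\rnd(y)=\lfloor y+\zeta\rfloor$, where $\zeta$ is uniform on $[0,1)$ and is drawn independently at every use. Thus $\E\,\rnd(y)=y$. For $N\in\N$, the \emph{$N$-level adaptation dynamics} is
\begin{equation}\label{eq:round}
x_i(0)=\frac1N\rnd\big(Nz_i(0)\big),\qquad
x_i(t+1)=\frac1N\rnd\Big(N\sum_{j=1}^n q_{ij}(t)x_j(t)\Big),
\end{equation}
applied to each coordinate separately. It has $(N+1)^d$ states. Each agent needs only private randomness and its current row of weights. For $N=d=1$ and binary data, \eqref{eq:round} has the same law as the dynamics of~\cite{PVFT}, in which agent $i$ copies agent $j$ with probability $q_{ij}(t)$.

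\section{MAIN RESULTS}

We use two notions of accuracy. Both are required only in the limit, which makes the lower bounds stronger.

\begin{definition}[\textbf{Accuracy}]
A protocol is \emph{$(\eps,\delta)$-accurate} if, for all initial values and all agents $i$,
\[
\limsup_{t\to\infty}\Pr\big(\|x_i(t)-z_i(t)\|_\infty>\eps\big)\le\delta .
\]
It is \emph{$\eps$-accurate in mean square} if, instead, $\limsup_{t\to\infty}\E\|x_i(t)-z_i(t)\|^2\le d\eps^2$.
\end{definition}

\begin{definition}[\textbf{State Complexity}]
Let $m_d(\eps,\delta)$ be the least $m$ such that every ergodic chain, on any number of agents, has an $(\eps,\delta)$-accurate $m$-state protocol. Define $m_d(\eps)$ in the same way for accuracy in mean square.
\end{definition}

An agent can store an $\eps$-approximation of the answer in $\lceil 1/\eps\rceil^d$ states. The next theorem shows that computing it takes about the square of that number.

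\begin{theorem}\label{thm:main}
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item For every $d$ there is a $\kappa_d>0$ such that, for all $\eps,\delta\in(0,\kappa_d]$,
\[
\kappa_d\left(\frac{\log(1/\delta)}{\eps^2}\right)^{d}\le m_d(\eps,\delta)\le\left(2+\frac{\log(2d/\delta)}{2\eps^2}\right)^{d}.
\]
\item There is an absolute constant $\kappa>0$ such that, for all $d$ and all $\eps\in(0,\kappa]$,
\[
\left(\frac{\kappa}{\eps^2\log^2(1/\eps)}\right)^{d}\le m_d(\eps)\le\left(2+\frac1{4\eps^2}\right)^{d}.
\]
\end{enumerate}
The dynamics~\eqref{eq:round} achieves the upper bounds for every chain and at every time. The lower bounds hold for chains whose consensus value is the arithmetic mean of the initial values.
\end{theorem}

\begin{proof}
We show that the stated numbers of states are sufficient, and then that they are necessary. For necessity we treat (ii) first, since its potential function is simpler.

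\subsubsection*{Proof of Sufficiency}
Theorem~\ref{thm:law} below, whose proof is independent of this one, applies to each coordinate of~\eqref{eq:round}. It bounds the mean square error by $1/(4N)$ and the probability of an error above $\eps$ by $2e^{-2N\eps^2}$. Take $N=\lceil\log(2d/\delta)/(2\eps^2)\rceil$ in (i) and $N=\lceil1/(4\eps^2)\rceil$ in (ii).

\subsubsection*{Proof of Necessity: Reduction to a Counter}
Fix $T\in\N$ and $b\ge1$, to be chosen later, and let $n=2T$. At each time $t\le n-2$, agent $1$ puts weight $1/(t+2)$ on agent $t+2$ and the remaining weight on itself. All other agents keep their values. For $t\ge n-1$, let $Q(t)=\one e_1^\top$. This chain is ergodic, and $z_1(t)$ is the arithmetic mean of the initial values for $t\ge n-1$.

Take $k\in[0,2bT]^d$ and $\xi_0,\dots,\xi_{T-1}\in[-b,b]^d$, and put $Z_t=\xi_t+\dots+\xi_{T-1}$, with $Z_T=0$. Give agents $1,\dots,T$ the value $k/(2bT)$, and give agent $T+1+t$ the value $\frac12\one+\xi_t/(2b)$. The mean of these values is
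\[
\frac14\one+\frac{k+Z_0}{4bT}.
\]
Now fix an $m$-state protocol, a value of its seed, and a time $t^*\ge n-1$. When an agent $j\ge2$ is heard by agent $1$, its state depends only on its own initial value. From time $n-1$ on, agent $1$ hears nobody. So agent $1$ acts as a \emph{counter}: a deterministic machine that starts in a state $s_0(k)\in[m]$, reads $\xi_0,\dots,\xi_{T-1}$ in turn, and outputs a function of its last state, namely $Y=4bT(x_1(t^*)-\frac14\one)$. Its error is
\begin{equation}\label{eq:scale}
Y-k-Z_0=4bT\big(x_1(t^*)-z_1(t^*)\big).
\end{equation}

From now on $t$ indexes the steps of the counter. We write $s\xi$ for the state that follows $s$ when $\xi$ is read, leaving the dependence on $t$ implicit. The $\xi_t$ will be i.i.d.\ with mean zero. Let $Y_{t,s}$ be the output when the counter is placed in state $s$ at step $t$ and reads $\xi_t,\dots,\xi_{T-1}$. One may think of $Y_{t,s}-Z_t$ as the partial sum that the state $s$ stands for.

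In each part we define a score $H_t(s,k)\ge0$, which is small when $Y_{t,s}-Z_t$ is concentrated near $k$. We then set
\begin{equation}\label{eq:potential}
\varphi_t(k)=\min_{s\in[m]}H_t(s,k),\qquad F_k(\xi)=H_{t+1}(s\xi,k)-H_t(s,k),
\end{equation}
where $F_k$ also depends on $(t,s)$. If $s$ attains the minimum in $\varphi_t(k)$, then
\begin{equation}\label{eq:step}
\varphi_{t+1}(k)-\varphi_t(k)\le\min_\xi F_k(\xi).
\end{equation}
Accuracy makes $\varphi_0$ small, so $\varphi_t$ cannot keep decreasing. We will show that a single state can prevent the decrease only on a small set of points $k$.

\subsubsection*{Proof of Necessity in (ii)}
Put
\[
J=\lceil\log_2\eps^{-2}\rceil,\qquad b=\sqrt J,\qquad T=\Big\lfloor\frac1{64J(J+2)\eps^2}\Big\rfloor,
\]
and let $\eps$ be small enough that $T\ge2$. Let $g$ be a standard Gaussian vector in $\R^d$. Let $\xi$ have coordinates $g_j\mathbf 1_{\{|g_j|\le b\}}$, and let the $\xi_t$ be independent copies of $\xi$. Then
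\[
\E\xi=0,\qquad \E\|\xi\|^2\le d,\qquad \E\|\xi-g\|^2\le d\,\E g_1^4/b^2=3d/J.
\]
Let $k$ be independent of these and uniform on $\mathcal K=[0,2bT]^d$. Suppose the protocol is $\eps$-accurate in mean square. Its errors are bounded, so by the reverse Fatou lemma the mean square error of agent $1$ on this random input is at most $2d\eps^2$ at some time $t^*\ge n-1$. Fix a seed for which this remains true. By~\eqref{eq:scale},
\begin{equation}\label{eq:mse}
\E\|Y-k-Z_0\|^2\le32JT^2d\eps^2\le\frac{Td}{2(J+2)}.
\end{equation}

\emph{Step 1: the score.} Define
\begin{gather*}
M_t(s)=\E[Y_{t,s}-Z_t],\qquad V_t(s)=\E\|Y_{t,s}-Z_t-M_t(s)\|^2,\\
H_t(s,k)=(J+2)V_t(s)+\|M_t(s)-k\|^2 .
\end{gather*}
Taking $s=s_0(k)$ and using~\eqref{eq:mse}, we see that the average of $\varphi_0$ over $\mathcal K$ is at most $Td/2$.

Fix $(t,s)$ with $t<T$. Put $\Delta(\xi)=M_{t+1}(s\xi)-M_t(s)$ and $D(\xi)=\Delta(\xi)-\xi$. Conditioning on the first input gives $\E\Delta=0$ and $V_t(s)=\E V_{t+1}(s\xi)+\E\|D\|^2$. Hence, for every $k$,
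\begin{equation}\label{eq:meanF}
\E F_k(\xi)=-(J+2)\E\|D\|^2+\E\|\xi+D\|^2\le2d-J\,\E\|D\|^2 .
\end{equation}
Let $C_{t,s}=\{k\in\mathcal K:\min_\xi F_k(\xi)\ge-d\}$. By~\eqref{eq:step} and~\eqref{eq:meanF}, the increment $\varphi_{t+1}(k)-\varphi_t(k)$ is always at most $2d$, and it is at most $-d$ outside $\bigcup_sC_{t,s}$. Sum over $t$, average over $k$ and use $\varphi_T\ge0$. This gives
\begin{equation}\label{eq:cover}
\frac1T\sum_{t<T}\sum_{s\in[m]}\frac{\operatorname{vol}C_{t,s}}{\operatorname{vol}\mathcal K}\ge\frac16 .
\end{equation}

\emph{Step 2: each set $C=C_{t,s}$ is small.} Since $F_k(\xi)$ is affine in $k$, the set $C$ is convex. Suppose it contains a point $k_0$. Then~\eqref{eq:meanF} gives $\E\|D\|^2\le3d/J$, and so $\E\|\Delta-g\|\le2\sqrt{3d/J}$. For every $k\in C$,
\[
2\ip{k-k_0}{\Delta(\xi)}=F_{k_0}(\xi)-F_k(\xi)\le F_{k_0}(\xi)+d .
\]
The right side does not depend on $k$, and its mean is at most $3d$. With $r=\sqrt{Jd}$, we obtain
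\[
\E\sup_{k\in C,\ \|k-k_0\|\le r}\ip{k-k_0}{g}\le\frac32d+2r\sqrt{3d/J}\le5d .
\]
Sudakov's inequality~\cite[Theorem 3.18]{LT} states that, for an absolute constant $c_0>0$, any $p$ points $y_l$ at mutual distances at least $a$ satisfy $\E\max_l\ip{y_l}{g}\ge c_0a\sqrt{\log p}$. It follows that an $(r/2)$-separated subset of $C\cap B(k_0,r)$ has at most $e^{c_1d/J}$ points, where $c_1=100/c_0^2$.

For $R\ge r$, contraction about $k_0$ by the factor $r/R$ maps $C\cap B(k_0,R)$ into $C\cap B(k_0,r)$, because $C$ is convex. Taking a maximal $(R/2)$-separated subset, we can therefore cover $C\cap B(k_0,R)$ by at most $e^{c_1d/J}$ balls of radius $R/2$ with centers in $C$. This holds for every $k_0\in C$. The diameter of $\mathcal K$ is $2Tr\le2^Jr$, so $J$ halvings cover $C$ by at most $e^{c_1d}$ balls of radius $r$. Each has volume at most $(2\pi eJ)^{d/2}$, while $\operatorname{vol}\mathcal K=(2T)^dJ^{d/2}$. Thus
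\[
\frac{\operatorname{vol}C}{\operatorname{vol}\mathcal K}\le\Big(\frac{c_2}{T}\Big)^d
\]
for an absolute constant $c_2$. By~\eqref{eq:cover}, $m\ge\frac16(T/c_2)^d$. As $T$ is of order $\eps^{-2}/\log^2(1/\eps)$, this proves (ii).

\subsubsection*{Proof of Necessity in (i)}
To capture the dependence on $\delta$, we replace variances by exponential moments. Rare large errors would dominate these moments, so we also clip the output to a window.

Let $b=1$, and let the $\xi_t$ be uniform on $\Xi=\{\pm e_1,\dots,\pm e_d\}$. Then
\begin{equation}\label{eq:subg}
\E e^{\theta\ip v{Z_t}}\le e^{\theta^2T/2}\qquad(v\in\Xi,\ \theta\in\R).
\end{equation}
Put
\[
K=10^6d^3,\quad \eta=4\eps,\quad \mu=K\eta,\quad \lambda=K\mu,\quad
T=\Big\lfloor\frac{\log(1/\delta)}{K\lambda^2}\Big\rfloor,\quad L=\lambda T.
\]
If $\kappa_d$ is small enough, then $\lambda\le1$ and $\lambda^2T\ge K^2$. We will also use the consequences
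\[
L\ge1,\qquad \mu^2T=\lambda\eta T\ge1,\qquad \delta\le e^{-K\lambda^2T}.
\]

Call $c\in[0,2T]^d$ a \emph{center} if its coordinates are multiples of $2\lceil L\rceil$. There are at least $(2\lambda)^{-d}$ centers. We start the counter only from centers, so finitely many inputs are involved. Suppose the protocol is $(\eps,\delta)$-accurate. At some time $t^*\ge n-1$, agent $1$ then fails with probability at most $2\delta$ on each of these inputs. Fix a seed whose average failure probability is at most $2\delta$. By~\eqref{eq:scale} and Markov's inequality, at least half of the centers are \emph{good}, meaning that
\begin{equation}\label{eq:good}
\Pr\big(\|Y_{0,s_0(c)}-c-Z_0\|_\infty>\eta T\big)\le4\delta .
\end{equation}
Define
\[
G_t(c)=\big\{s\in[m]:\Pr(\|Y_{t,s}-c\|_\infty<L)>\tfrac12\big\}.
\]
For each $t$, these sets are disjoint for distinct centers. We will prove that every good center satisfies
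\begin{equation}\label{eq:window}
\frac1T\sum_{t<T}|G_t(c)|\ge\frac14\Big(\frac{2\eta T}{13d}\Big)^d .
\end{equation}
Summing over the good centers then gives $m\ge\frac18\big(T/(13dK^2)\big)^d$. Since $T\ge\log(1/\delta)/(32K^5\eps^2)$, this proves (i).

\emph{Step 1: the score.} Fix a good center $c$. Let $\widetilde Y_{t,s}$ be $Y_{t,s}-c$ with every coordinate clipped to $[-L,L]$. For $v\in\Xi$, put
\[
U^v_t(s)=\frac1\lambda\log\E\exp\big(\lambda\ip v{\widetilde Y_{t,s}-Z_t}\big).
\]
By the Cauchy-Schwarz inequality, $U^v_t(s)+U^{-v}_t(s)\ge0$. Define the even convex function $\rho$ by
\begin{equation}\label{eq:huber}
\rho(0)=0,\qquad\rho'(u)=\max\{-1,\min\{1,\mu u\}\}.
\end{equation}
It is nonnegative and satisfies $|u|-1/(2\mu)\le\rho(u)\le|u|$. We now measure $k$ from the center, let it range over $\mathcal K=[-\eta T,\eta T]^d$, and set
\[
H_t(s,k)=14\sum_{v\in\Xi}U^v_t(s)+\sum_{j=1}^d\rho\big(U^{e_j}_t(s)-k_j\big)\ \ge0 .
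\]

\emph{Step 2: the initial score.} Let $s_0=s_0(c)$. We always have $\ip v{\widetilde Y_{0,s_0}}\le L$. Outside the event in~\eqref{eq:good}, we also have $\ip v{\widetilde Y_{0,s_0}}\le\max\{\ip v{Z_0}+\eta T,-L\}$. By~\eqref{eq:subg} and the Cauchy-Schwarz inequality,
\[
e^{\lambda U_0^v(s_0)}\le e^{\lambda\eta T}+e^{-\lambda L+\lambda^2T/2}+2\sqrt\delta\,e^{\lambda L+\lambda^2T}
\le e^{\lambda\eta T}+2\le e^{2\lambda\eta T}.
\]
Applying this to both $v$ and $-v$ gives $|U^v_0(s_0)|\le2\eta T$. Therefore
\begin{equation}\label{eq:initial}
\varphi_0(k)\le59d\eta T\le\mu T/2\qquad(k\in\mathcal K).
\end{equation}

\emph{Step 3: one step.} Fix $(t,s)$ with $t<T$, and put $D^v(\xi)=U^v_{t+1}(s\xi)-U^v_t(s)-\ip v\xi$. Conditioning on the first input gives $\E e^{\lambda D^v(\xi)}=1$. Since $\sum_{v\in\Xi}v=0$, the increment $F_k$ has the form treated in Lemma~\ref{lem:step} of the Appendix, with $y_j=U^{e_j}_t(s)$. That lemma says that $\min_\xi F_k(\xi)\le\mu$ for every $k$, and that
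\[
C_{t,s}=\{k\in\mathcal K:\min\nolimits_\xi F_k(\xi)\ge-\mu\}
\]
has volume at most $(13d)^d$. Let $s_t(k)$ attain the minimum in $\varphi_t(k)$. Then \eqref{eq:step}, \eqref{eq:initial} and $\varphi_T\ge0$ give, for every $k\in\mathcal K$,
\begin{equation}\label{eq:two}
\max_{t\le T}\varphi_t(k)\le\tfrac32\mu T,\qquad
\#\{t<T:k\in C_{t,s_t(k)}\}\ge T/4 .
\end{equation}
In this step and the next, $s_t(k)$ denotes this minimizer also when $t=0$.

\emph{Step 4: the minimizers lie in $G_t(c)$.} Let $s=s_t(k)$. The first bound in~\eqref{eq:two} gives
\[
|U^{e_j}_t(s)|\le\eta T+\tfrac32\mu T+\tfrac1{2\mu}\le3\mu T,
\qquad U^{e_j}_t(s)+U^{-e_j}_t(s)\le\mu T.
\]
Hence $U^v_t(s)\le4\mu T\le L/4$ for all $v\in\Xi$. Suppose $\|Y_{t,s}-c\|_\infty\ge L$. Then $\ip v{\widetilde Y_{t,s}}=L$ for some $v$, so either $\ip v{\widetilde Y_{t,s}-Z_t}\ge L/2$ or $\ip v{Z_t}\ge L/2$. By the exponential Markov inequality and~\eqref{eq:subg}, the probability of this is at most
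\[
2d\big(e^{-\lambda L/4}+e^{-L^2/(8T)}\big)\le4d\,e^{-K^2/8}<\tfrac12 .
\]
Thus $s\in G_t(c)$. Integrating the second bound in~\eqref{eq:two} over $\mathcal K$ now yields
\[
\frac T4(2\eta T)^d\le\sum_{t<T}\sum_{s\in G_t(c)}\operatorname{vol}C_{t,s}\le(13d)^d\sum_{t<T}|G_t(c)| ,
\]
which is~\eqref{eq:window}.
\end{proof}

\begin{remark}
By Markov's inequality, a protocol that is $\eps$-accurate in mean square is $(\eps\sqrt{d/\kappa_d},\kappa_d)$-accurate. For fixed $d$, part (i) therefore removes the logarithm from (ii) and gives $m_d(\eps)=\Theta_d(\eps^{-2d})$. We have not optimized the constants. The lower bounds concern the worst chain, and particular networks can be cheaper, as in~\cite{KBS}.
\end{remark}

We now turn to the dynamics~\eqref{eq:round}. Its coordinates evolve separately, so we take $d=1$. For $y\in[0,N]$, define $\tau(y)\in[0,1]^N$ by
\[
\tau_\ell(y)=\Pr(\rnd(y)\ge\ell)=\min\{1,\max\{0,y-\ell+1\}\},\qquad\ell\in[N].
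\]
For $p\in[0,1]^N$, let $S(p)$ denote a sum of independent Bernoulli variables with means $p_1,\dots,p_N$.

\begin{theorem}\label{thm:law}
Consider~\eqref{eq:round} for any chain, agent $i$ and time $T$. Let $w^\top$ be the $i$th row of $Q(T:0)$, and put $p=\sum_jw_j\tau(Nz_j(0))$. Then, for every convex $f:\R\to\R$,
\begin{equation}\label{eq:convex}
\E f\big(Nx_i(T)\big)\le\E f\big(S(p)\big)\le\E f\big(\mathrm{Bin}(N,z_i(T))\big).
\end{equation}
In particular, $\E x_i(T)=z_i(T)$, and
\begin{equation}\label{eq:tails}
\E|x_i(T)-z_i(T)|^2\le\frac1{4N},\qquad
\Pr\big(|x_i(T)-z_i(T)|>\eps\big)\le2e^{-2N\eps^2}.
\end{equation}
The first bound in~\eqref{eq:convex} is best possible. For all initial values in $\{0,\frac1N,\dots,1\}$ and every positive stochastic vector $w$, there is a sequence of chains and times with this row $w^\top$ along which $Nx_i(T)$ converges in law to $S(p)$.
\end{theorem}

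\begin{proof}
Let $\Phi(p)=\E f(S(p))$. This function is symmetric and affine in each coordinate. As a function of two coordinates, it has the form $\alpha_0+\alpha_1(p_\ell+p_{\ell'})+\alpha_2p_\ell p_{\ell'}$. Here $\alpha_2\ge0$, because it is an average of second differences of $f$. Bringing two coordinates closer while keeping their sum therefore cannot decrease $\Phi$. If $p'$ majorizes $p$, then $p$ is reached from $p'$ by finitely many such moves~\cite[Lemma 2.B.1]{MOA}. Hence
\begin{equation}\label{eq:schur}
p'\text{ majorizes }p\quad\Longrightarrow\quad\Phi(p')\le\Phi(p).
\end{equation}
This classical comparison goes back to Hoeffding~\cite{Hoef}.

Write $X_j(t)=Nx_j(t)$. Let $\pi(t)^\top$ be the $i$th row of $Q(T:t)$, so that $\pi(t+1)^\top Q(t)=\pi(t)^\top$, and put
\[
p(t)=\sum_j\pi_j(t)\,\tau(X_j(t)).
\]
We claim that $\Phi(p(t))$ is a supermartingale. Condition on the history up to time $t$, and set
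\[
y_j=\sum_lq_{jl}(t)X_l(t),\qquad p'=\sum_j\pi_j(t+1)\,\tau(y_j).
\]

First consider the rounding. The vector $\tau(\rnd(y_j))$ has mean $\tau(y_j)$, and at most one of its coordinates is random. The agents round independently and $\Phi$ is affine in each coordinate. We may therefore average over one agent at a time, and the conditional mean of $\Phi(p(t+1))$ is exactly $\Phi(p')$.

Next consider the averaging. Both $p'$ and $p(t)$ have nonincreasing coordinates. The partial sum $\sum_{\ell\le h}\tau_\ell(y)=\min\{y,h\}$ is concave in $y$, and it is linear when $h=N$. By Jensen's inequality, $p'$ majorizes $p(t)$. So~\eqref{eq:schur} proves the claim.

The rounding argument also gives $\E\Phi(p(0))=\Phi(p)$. Since $\pi(T)=e_i$, we have $\Phi(p(T))=f(X_i(T))$, and the first inequality in~\eqref{eq:convex} follows. The second holds by~\eqref{eq:schur}, because $p$ majorizes $z_i(T)\one$. Linear, quadratic and exponential choices of $f$ then give the mean and~\eqref{eq:tails}, exactly as for the binomial law.

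For sharpness, order the agents so that $X_1(0)\le\dots\le X_n(0)$. Put $W_j=w_j+\dots+w_n$ and $a_j=W_{j+1}/W_j$. Only agent $n$ moves, in stages $j=n-1,\dots,1$. Stage $j$ has $M$ steps, in each of which agent $n$ puts weight $\theta=1-a_j^{1/M}$ on agent $j$ and the rest on itself. Afterwards all agents copy agent $n$. The resulting row is $w^\top$.

When $M$ is large, a step of stage $j$ lowers the excess $h=X_n-X_j$ by one with probability $h\theta$, and otherwise leaves it unchanged. As $M\to\infty$, the stage converges to a pure death process in which each unit of excess survives independently with probability $a_j$. Each of the $X_{j+1}(0)-X_j(0)$ units between agents $j$ and $j+1$ is exposed to stages $j,\dots,1$. It survives with probability $a_j\cdots a_1=W_{j+1}$, which equals $p_\ell$ for $X_j(0)<\ell\le X_{j+1}(0)$. The limiting law is therefore that of $S(p)$.
\end{proof}

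The next result extends the agreement theorem of~\cite{PVFT} to $N$ levels. As in that paper, \emph{finite agreement} means that, from every starting time $t_0$ and all initial values, the agents almost surely hold one common value after finitely many steps.

\begin{theorem}\label{thm:agree}
For every $N$, the dynamics~\eqref{eq:round} has finite agreement if and only if the chain is ergodic. In that case, the agreed value $x_\infty$ satisfies
\[
\E f(Nx_\infty)\le\E f\Big(S\Big(\sum\nolimits_j\psi_j(t_0)\,\tau(Nz_j(t_0))\Big)\Big)
\]
for every convex $f$.
\end{theorem}

\begin{proof}
We have $\E x(t)=Q(t:t_0)z(t_0)$. If finite agreement holds, bounded convergence shows that every column of $Q(t:t_0)$ tends to a multiple of $\one$. So the chain is ergodic.

Conversely, suppose the chain is ergodic. Choose $t_0<t_1<\cdots$ so that each $Q(t_{h+1}:t_h)$ at least halves the range of every vector. Condition on the history up to time $t_h$, and let $a<a'$ be the smallest and largest entries of $X(t_h)$. All later entries lie in $[a,a']$. The conditional means of the $X_i(t_{h+1})$ are either all at least $a+(a'-a)/4$ or all at most $a'-(a'-a)/4$.

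In the first case, each event $\{X_i(t_{h+1})>a\}$ has probability at least $1/4$. These events are increasing in the independent variables $\zeta$, and such events are positively correlated by Harris's inequality~\cite{Harris}. So they all occur with probability at least $4^{-n}$. The second case is symmetric. In each block before agreement, the integer range of $X$ thus drops with conditional probability at least $4^{-n}$, and it reaches zero almost surely. The last assertion follows by letting $T\to\infty$ in~\eqref{eq:convex}.
\end{proof}

\begin{remark}
For initial values on the grid, the $\ell$th Bernoulli parameter in Theorem~\ref{thm:agree} is the total absolute probability of the agents that start at or above $\ell/N$. By~\cite[Theorem 2]{PVFT}, this is the probability that random adaptation ends at such a value. So the worst case of $N$-level adaptation is the same as running $N$ independent random adaptations, one for each threshold, although it uses $N+1$ states in place of $2^N$.
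\end{remark}

\section{VARIANTS AND EXTENSIONS}\label{sec:variants}

\subsection{The Controlled Friedkin-Johnsen Model}
A time-varying controlled form of the Friedkin-Johnsen model~\cite{FJ} is suggested in~\cite{PVFT} as a subject for further study. Consider
\begin{equation}\label{eq:fj}
z_i(t+1)=\gamma_i(t)\sum_jq_{ij}(t)z_j(t)+(1-\gamma_i(t))\,u_i(t),
\end{equation}
with susceptibilities $\gamma_i(t)\in[0,1]$ and open-loop controls $u_i(t)\in[0,1]^d$. A protocol now receives $u_i(t)$ as an extra argument of $\mathsf F_{i,t}$, and has no other access to the controls. We require accuracy at every time and for all controls.

\begin{theorem}\label{thm:fj}
If the right side of~\eqref{eq:fj} is rounded as in~\eqref{eq:round}, then every coordinate satisfies~\eqref{eq:tails}. Conversely, the lower bounds of Theorem~\ref{thm:main}, with $2\eps$ in place of $\eps$, hold for a single agent with a suitable constant susceptibility.
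\end{theorem}

\begin{proof}
For each coordinate, add two agents that stay at $0$ and $1$. Let agent $i$ give them the weights $(1-\gamma_i(t))(1-u_i(t))$ and $(1-\gamma_i(t))u_i(t)$. This turns~\eqref{eq:fj} into~\eqref{eq:avg}, so Theorem~\ref{thm:law} applies.

For the converse, take $b$ and $T\ge2$ from the proof of Theorem~\ref{thm:main} for accuracy $2\eps$. Let $\gamma=1-1/T$, so that $\gamma^T\ge1/4$. The vectors
\[
z(0)=\frac{k}{8bT\gamma^T},\qquad u(t)=\frac12\one+\frac{\xi_t}{8b\gamma^{T-1-t}}\quad(0\le t<T)
\]
lie in $[0,1]^d$, and $z(T)$ equals a constant plus $(k+Z_0)/(8bT)$. A protocol thus yields a counter that satisfies~\eqref{eq:scale} with $8bT$ in place of $4bT$. The two necessity proofs now apply unchanged.
\end{proof}

In particular, tracking an exponential moving average needs $(2-o(1))\log_2(1/\eps)$ bits per coordinate for the worst choice of its decay rate.

\subsection{Randomized Approximate Counting}
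Consider a randomized machine with a clock that reads $n$ bits once. It must estimate the number of ones within $\eps n$, with probability at least $1-\delta$ on every input. Its random seed is free.

\begin{corollary}
For all sufficiently small $\eps$ and $\delta$, the memory that is necessary and sufficient for this task, in the worst case over $n$, is
\[
2\log_2(1/\eps)+\log_2\log(1/\delta)+O(1)\quad\text{bits}.
\]
\end{corollary}

\begin{proof}
For the upper bound, round the running mean and apply Theorem~\ref{thm:law}. For the lower bound, take $d=1$ in the proof of Theorem~\ref{thm:main}(i). The last $T$ initial values are then bits. Every center $c$ is an even integer in $[0,2T]$, so the first $T$ values can be replaced by $c/2$ ones followed by zeros without changing their sum. A machine for $n=2T$ is therefore a counter that satisfies~\eqref{eq:scale}.
\end{proof}

\section{EXAMPLES}

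\begin{example}[\textbf{Slow Averaging}]
Let two agents start at $1$ and $0$. For $M$ steps, the first gives weight $1-2^{-1/M}$ to the second, which does not move. The exact final value of the first agent is $1/2$. Fix $N$ and let $M$ be large. Rounding to the nearest level leaves the first agent at $1$, and rounding down takes it to $0$. Under~\eqref{eq:round}, its law tends to that of $\mathrm{Bin}(N,1/2)/N$. So the constant $1/4$ in~\eqref{eq:tails} cannot be improved.
\end{example}

\begin{example}[\textbf{Sixteen Bits}]
For $d=1$, $\eps=10^{-2}$ and $\delta=10^{-5}$, it is enough to take $N=61031<2^{16}$. With sixteen bits per agent, any given agent at any given time is within $0.01$ of its exact value with probability at least $0.99999$. This holds for every number of agents and every chain.
\end{example}

\section{CONCLUSION}
Averaging over an arbitrary time-varying network needs asymptotically twice as many bits as its output, and the requirement does not grow with the number of agents or the mixing time. In every fixed dimension, multi-level random adaptation uses the optimal number of states up to a constant factor. Its worst-case law is determined by the absolute probability sequence and the initial values.

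Two questions remain open. We do not know whether the factor $\log^2(1/\eps)$ in Theorem~\ref{thm:main}(ii) can be removed uniformly in $d$. It would also be useful to determine the state complexity of a given chain, and in particular to describe the chains on which $O(1/\eps)$ states suffice for scalar data.

\section*{Appendix}

\begin{lemma}\label{lem:step}
Let $K=10^6d^3$, $0<\lambda\le1$ and $\mu=\lambda/K$. Let $\rho$ be as in~\eqref{eq:huber}, and let $\xi$ be uniform on $\Xi=\{\pm e_1,\dots,\pm e_d\}$. Suppose the functions $D^v:\Xi\to\R$, for $v\in\Xi$, satisfy $\E e^{\lambda D^v(\xi)}=1$. Fix $y\in\R^d$, put $\Delta_j(\xi)=\ip{e_j}{\xi}+D^{e_j}(\xi)$, and define
\[
F_k(\xi)=14\sum_{v\in\Xi}D^v(\xi)+\sum_{j=1}^d\big[\rho(y_j-k_j+\Delta_j(\xi))-\rho(y_j-k_j)\big].
\]
Then $\min_\xi F_k(\xi)\le\mu$ for every $k\in\R^d$. Moreover, the set $C=\{k:\min_\xi F_k(\xi)\ge-\mu\}$ has diameter at most $13d$ in the norm $\|\cdot\|_\infty$.
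\end{lemma}

\begin{proof}
Let $\chi(u)=(e^{\lambda u}-1-\lambda u)/\lambda$. We have $e^x-1-x\ge x^2/3$ on $[-1,1]$. By convexity, it follows that
\begin{equation}\label{eq:chi}
\chi(u)\ge\tfrac13\min\{\lambda u^2,|u|\}.
\end{equation}
The hypothesis gives $-\E D^v=\E\chi(D^v)\ge0$. Let $h=\sum_v\E\chi(D^v)$.

Put $a_j=\rho'(y_j-k_j)\in[-1,1]$, and write $F_k=\Lambda_k+\sum_j\beta_j$, where
\[
\Lambda_k(\xi)=14\sum_vD^v(\xi)+\sum_ja_j\Delta_j(\xi)
\]
and $\beta_j(\xi)$ is the first-order Taylor remainder of $\rho$. Since $\rho'$ is nondecreasing, $\mu$-Lipschitz and bounded by $1$,
\[
0\le\beta_j\le\min\{\mu\Delta_j^2/2,\ 2|\Delta_j|\}.
\]
Write $D=D^{e_j}(\xi)$. If $|D|\le1/\lambda$, then~\eqref{eq:chi} gives
\[
\beta_j\le\mu\ip{e_j}{\xi}^2+\mu D^2\le\mu\ip{e_j}{\xi}^2+3\chi(D).
\]
If $|D|>1/\lambda\ge1$, then $\beta_j\le4|D|\le12\chi(D)$. Using $\E\xi=0$ and $\|\xi\|=1$, we obtain
\begin{equation}\label{eq:drift}
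\E F_k\le-14h+h+\mu+12h=\mu-h .
\end{equation}
This proves the first assertion.

Now let $k\in C$. By~\eqref{eq:drift}, $h\le2\mu$, and the nonnegative function $F_k+\mu$ has mean at most $2\mu$. Each point of $\Xi$ has probability $1/(2d)$. Hence, for all $v$ and $\xi$,
\[
|F_k(\xi)|\le4d\mu,\qquad\chi(D^v(\xi))\le4d\mu .
\]
Since $12d\mu<1$, the second bound and~\eqref{eq:chi} rule out $|D^v(\xi)|>1/\lambda$. They then give
\[
|D^v(\xi)|\le\sqrt{12d/K}\le\frac1{100d}.
\]
It follows that $\sum_j\beta_j\le2\mu$, and so $|\Lambda_k(\xi)|\le6d\mu$ for every $\xi$. Taking $\xi=e_j$ yields
\[
|a_j|\le6d\mu+\frac{28d+d}{100d}<1 .
\]
Thus $y_j-k_j$ lies in the quadratic part of $\rho$, and $a_j=\mu(y_j-k_j)$ for every $j$.

Finally, let $k,k'\in C$. For every $\xi$,
\[
\mu\Big|\sum_j(k_j-k_j')\Delta_j(\xi)\Big|=|\Lambda_k(\xi)-\Lambda_{k'}(\xi)|\le12d\mu .
\]
Choose $\xi=e_j$ with $|k_j-k'_j|$ maximal. Then $\frac{99}{100}\|k-k'\|_\infty\le12d$, so $\|k-k'\|_\infty\le13d$.
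\end{proof}

\end{document}
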